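# The Limits of Expansion: Optimal Projection Heads for Max-Margin Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear projection head changes the test error of a downstream max-margin classifier. For a Gaussian mixture with $n$ labels in dimension $p\asymp n$, Gui, Ma and Zhong (2023) proved that the error falls as a one-parameter head expands the signal direction. We determine how far this effect can be pushed.

We first find the smallest asymptotic error over all linear heads and all norms in which the margin may be measured, and we construct a head that attains it. We then locate the exact boundary of the monotonicity theorem. More expansion helps at every sample size in the separable regime if and only if the class mean lies within one noise standard deviation of the expanded line. Finally, we show that the lower bound depends on linearity. For a known task and small $n/p$, normalizing the embeddings to unit length already beats every linear head. Saturating one coordinate reduces the excess error from $\Theta(n/p)$ to $e^{-\Theta(p/n)}$, and this rate is optimal among heads of the same width and comparable margin.

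## 1 Introduction

Contrastive methods such as SimCLR train an encoder together with a projection head, and then remove the head (Chen et al., 2020). Even an invertible linear head affects downstream accuracy. On separable data, gradient descent on the logistic loss selects the max-margin classifier (Soudry et al., 2018), and the head changes the norm in which the margin is measured.

### 1.1 Expansion and downstream error

Gui et al. (2023, Theorem 5.2) made this precise for the mixture $\frac12\mathcal N(\mu,I_p)+\frac12\mathcal N(-\mu,I_p)$ and the heads
$$W_\eta=I_p+\eta\,vv^\top,\qquad \eta>-1,$$
with $v=\mu/\|\mu\|$. When $n/p$ tends to a constant below the separability threshold, the limiting error decreases in $\eta$. Their result compares the members of one family, and each member knows the signal direction exactly. This leaves three questions.

**Q1:** *How small can the error be made by an arbitrary linear head?*

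**Q2:** *Does more expansion still help when $v$ only approximates the signal direction?*

**Q3:** *How much more can a nonlinear head achieve?*

### 1.2 Our contributions

1. We answer Q1 exactly, for known, partly known and unknown tasks. The lower bound allows any width, rank and condition number, and any norm for the margin. An explicit square head with the Euclidean margin attains it.
2. We answer Q2 with a necessary and sufficient condition. Monotonicity holds at all sample sizes exactly when $\operatorname{dist}(\mu,\mathbb Rv)\le1$. When it fails, the best expansion is finite.
3. For Q3 we give two heads that beat the linear optimum. We also prove a lower bound for arbitrary heads in terms of their width and margin.

### 1.3 Paper organization

Section 2 sets up the model. Sections 3, 4 and 5 treat the three questions in order. Section 6 discusses scope and earlier work. All proofs are in the appendices.

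### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Set
$$I_0(\nu)=\Phi(\nu),\qquad I_1(\nu)=\mathbb E(G+\nu)_+,\qquad I_2(\nu)=\mathbb E(G+\nu)_+^2,\qquad R=I_1/I_0 .$$
The function $R$ increases from $0$ to $\infty$. "With high probability" means with probability tending to one as $p\to\infty$. Constants $C$ do not depend on $p$.

## 2 Feature-level modeling of a family of tasks

### 2.1 Model setup

Given $\mu$, the labeled sample consists of $n$ independent pairs with $y_i\sim\mathrm{Unif}\{\pm1\}$ and $h_i\mid y_i\sim\mathcal N(y_i\mu,I_p)$. We let $n/p\to\delta>0$.

A head is chosen before the downstream labels arrive, so it may know $\mu$ only in part. Fix $J\ge1$ and an orthogonal decomposition $\mathbb R^p=V_0\oplus\dots\oplus V_J$ with projections $P_k$. Here $V_0=\mathbb Rv$ for a unit vector $v$. For $k\ge1$, the dimension $p_k$ of $V_k$ satisfies $p_k/p\to\theta_k>0$. Put $\theta_0=0$ and
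$$\mu=\sqrt{\rho_0}\,v+\sum_{k=1}^J\sqrt{\rho_k/p_k}\;P_k\xi,\qquad \xi\sim\mathcal N(0,I_p).\tag{1}$$
The energies $\rho_k\ge0$ may vary with $p$ provided they converge, and we use the same symbols for their limits. We assume $\rho=\sum_k\rho_k>0$.

The head may depend on everything except $\xi$ and the labeled sample. The case $J=1$, $\rho_1=0$ is the *known task* of Gui et al. The case $J=1$, $\rho_0=0$ is an *unknown task*.

Let $\nu_c$ be the root of $\nu+\rho R(\nu)=0$. Throughout the paper we assume
$$\delta<\delta^*(\rho):=1/\Phi(\nu_c).$$
This is the separability threshold of Gui et al., written in another form.

### 2.2 Heads as norms

Let $W$ be any matrix with $p$ columns. Suppose that we maximize the margin on the embeddings $Wh_i$ over the unit ball of any norm $\|\cdot\|_\diamond$. In terms of the features, we then maximize $\operatorname{mar}(\beta)/\psi(\beta)$, where
$$\operatorname{mar}(\beta)=\min_{i\le n}y_i\langle h_i,\beta\rangle,\qquad \psi(\beta)=\inf\{\|b\|_\diamond:W^\top b=\beta\}.$$
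The function $\psi$ is a norm on a subspace and equals $+\infty$ outside it. We call any such function a *gauge*.

Let $\mathsf{Sep}$ be the event that the maximum is positive, that is, that the embeddings are separable. On $\mathsf{Sep}$, let $\hat\beta$ be any measurably chosen maximizer with $\|\hat\beta\|=1$. Its test error is $\mathrm{Err}=\Phi(-\langle\mu,\hat\beta\rangle)$. When we name only a head, the norm $\|\cdot\|_\diamond$ is Euclidean.

## 3 The best linear projector

### 3.1 A lower bound for all heads and all norms

Put $\sigma^2=I_2/(\delta I_1^2)$. For $\nu\in\mathbb R$ and $d=(d_0,\dots,d_J)$, define
$$Q(\nu,d)=R(\nu)\sum_k\rho_kd_k,\qquad N(\nu,d)=R(\nu)^2\sum_k\big(\rho_k+\theta_k\sigma^2(\nu)\big)d_k^2 .$$
The limit is given by the finite-dimensional program
$$q^*=\max\Big\{Q(\nu,d):\ N(\nu,d)\le1,\ \ \sum_k\theta_kd_k=\delta\Phi(\nu),\ \ d\in[0,1]^{J+1}\Big\}.\tag{2}$$

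**Theorem 3.1 (lower bound).** *For every sequence of gauges and every $\epsilon>0$,*
$$\mathbb P\big(\mathsf{Sep}\ \text{ and }\ \mathrm{Err}\le\Phi(-q^*)-\epsilon\big)\to0 .$$

The proof is in Appendix A.2. Since the sequence is arbitrary, the bound is uniform in the gauge. It therefore also covers random heads that are independent of $\xi$ and the sample.

**A heuristic reading.** The classifier behaves like the projection of a noisy multiple of $\mu$ onto a ball of $\psi$. The number $d_k$ is the fraction of this input that passes through in $V_k$. The equality in (2) matches the degrees of freedom to the number $n\Phi(\nu)$ of support vectors. The cap $d_k\le1$ holds because projection onto a symmetric convex set cannot amplify the signal.

### 3.2 The shape of the optimal head

Call $(\nu,d)$ *tight* if it is feasible in (2), $N(\nu,d)=1$, and every $d_k$ is positive. If $\rho_0=0$, the variable $d_0$ plays no role, and we set $d_0=d_1$.

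**Theorem 3.2 (optimal head).** *The maximum in (2) is attained, and every maximizer $(\nu,d)$ is tight. For some $\alpha_1>\alpha_0>0$,*
$$d_k=\min\left\{1,\ \frac{\alpha_1\rho_k+\alpha_0\sigma^2\theta_k}{R\,(\rho_k+\sigma^2\theta_k)}\right\}\qquad\text{whenever }\rho_k+\theta_k>0.\tag{3}$$
*Let $W=\sum_kw_kP_k$, where the $w_k>0$ satisfy $w_k^{-2}\to(1-d_k)/d_k$. Then $\mathsf{Sep}$ holds with high probability, and $\mathrm{Err}\to\Phi(-q^*)$ in probability.*

The proof is in Appendix A.4. The singular values of this head increase with the signal density $\rho_k/\theta_k$, and they diverge on the blocks where the cap binds. None of them tends to zero, even on a block with no signal. The theorem also shows that, once the head is optimized, non-Euclidean margins bring no gain.

### 3.3 Known and unknown tasks

Write $m=\sqrt\rho$, so that the Bayes error is $\Phi(-m)$. Let $\nu_0$ solve $R(\nu_0)=1/m$, and put $C_{\rm lin}=I_2(\nu_0)$.

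**Corollary 3.3.**

1. *For a known task, $q^*=\rho R(\nu)$, where $\nu$ is the root of $\rho R(\nu)^2+\delta I_2(\nu)=1$. It is attained by $W_\eta$ for any $\eta=\eta_p\to\infty$. The optimal error increases strictly with $\delta$, and*
$$\Phi(-q^*)-\Phi(-m)=\tfrac12m\varphi(m)\,C_{\rm lin}\,\delta+o(\delta)\qquad\text{as }\delta\to0.\tag{4}$$
2. *For an unknown task, $W=I_p$ attains $q^*$. Thus removing the head is optimal.*

The proof is in Appendix B.2. For example, at $\rho=1$ and $\delta=1/2$ the formulas give an error of about 32% without a head. The best head for a known task gives about 20%, while the Bayes error is about 16%.

*Remark (finite pretraining samples).* Suppose that $\mu\sim\mathcal N(0,\rho I_p/p)$ and that the head is computed, by any method, from $rp$ separate samples of the same mixture. Let $v$ be the direction of the posterior mean given these samples and their labels. Conditioning on them and on $\langle v,\mu\rangle$ gives (1) with $J=1$, $\rho_1=\rho/(1+r\rho)$ and $\rho_0=\rho-\rho_1$. Theorem 3.1 then bounds every linear head trained on that sample, whatever the loss and augmentations. We do not claim that this bound can be attained without the pretraining labels.

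## 4 When expansion stops helping

We now take $J=1$ and expand along a direction $v$ that misses part of the signal. Let $\mu$ be deterministic or drawn from (1), with
$$\langle\mu,v\rangle^2\to\rho_0>0,\qquad \operatorname{dist}(\mu,\mathbb Rv)^2\to\rho_1 .$$
Let $\nu_\infty$ be the root of $\rho_0R^2+\rho_1\delta^2I_1^2+\delta I_2=1$.

**Theorem 4.1 (boundary of monotonicity).** *For each $\eta>-1$, the error under $W_\eta$ converges in probability to a limit $\mathcal E(\eta)$.*

1. *If $\rho_1(1-\delta\Phi(\nu_\infty))\le1$, then $\mathcal E$ is strictly decreasing.*
2. *Otherwise there is $\eta^*\in(0,\infty)$ such that $\mathcal E$ decreases strictly before $\eta^*$ and increases strictly after it.*
3. *In both cases, $\inf_\eta\mathcal E(\eta)=\Phi(-q^*)$.*

*In particular, $\mathcal E$ is decreasing for every $\delta<\delta^*(\rho)$ if and only if $\rho_1\le1$.*

The proof is in Appendix B.1. The case $\rho_1=0$ recovers the monotonicity result of Gui et al.

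If $\vartheta$ is the angle between $v$ and $\mu$, the last condition reads $\|\mu\|\sin\vartheta\le1$. Better separated classes therefore tolerate less misalignment: at $\|\mu\|=5$ the limit is about $11.5^\circ$. Misalignment does arise in training, since a spiked augmentation tilts the expanded direction away from $\mu$ (Gui et al., 2023, Theorem 6.2).

## 5 Extensions to nonlinear heads

We return to the known task $\mu=mv$. Let $\varepsilon_B=\Phi(-m)$, and let $\mathrm{Exc}$ be the test error minus $\varepsilon_B$. A score of zero counts as an error. Consider two heads of width $p$:
$$z_{\cos}(h)=\frac{W_{p-1}h}{\|W_{p-1}h\|},\qquad z_{\rm sat}(h)=p^{1/4}\operatorname{sign}(\langle v,h\rangle)\,v+P_1h .$$
The first is an expansion with $\eta=p-1$, followed by the normalization used in the SimCLR loss. Define
$$C_{\cos}=\frac{4\,I_2(m)\,I_2(-m)\,(1+m^2)}{\big(I_2(m)-I_2(-m)\big)^2}.$$
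The *normalized margin* of a weight vector $b$ on embeddings $z_i$ is $\min_i y_i\langle b,z_i\rangle/(\|b\|\|z_i\|)$.

**Theorem 5.1 (beating every linear head).** *Fix $m>0$ and $\epsilon>0$. For all sufficiently small $\delta$, the Euclidean max-margin classifier satisfies the following with high probability.*

1. *With $z_{\cos}$, we have $\mathrm{Exc}=(1\pm\epsilon)\,\frac12m\varphi(m)\,C_{\cos}\,\delta$. Moreover, $C_{\cos}<C_{\rm lin}$ for every $m>0$.*
2. *With $z_{\rm sat}$, the normalized margin is at least $n^{-1/2}$, and*
$$\mathrm{Exc}=\exp\left(-(1\pm\epsilon)\,\frac{(1-2\varepsilon_B)^2}{8\varepsilon_B(1-\varepsilon_B)}\cdot\frac1\delta\right).$$

The proof is in Appendix C.1. In part 1, the classifier is still a linear separator of the original features. Normalization changes only which separator is selected. By (4), no gauge selects one that is as good.

**Theorem 5.2 (lower bound for arbitrary heads).** *There is $C=C(m)$ with the following property. Fix a measurable head $z:\mathbb R^p\to\mathbb R^D\setminus\{0\}$ and a number $\gamma>0$, where $z$, $D$ and $\gamma$ may depend on $p$. With high probability, every $b$ with normalized margin at least $\gamma$ has*
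$$\mathrm{Exc}\ge\exp\left(-C\Big(1+\frac Dn\Big)\log\Big(2+\frac1{n\gamma^2}\Big)\right).$$

The proof is in Appendix C.2. Hence, among heads of width $p$ with normalized margin $\Omega(n^{-1/2})$, the best excess error is $e^{-\Theta(1/\delta)}$ as $\delta\to0$.

## 6 Discussion and related work

### 6.1 Scope of the results

**Interpolation.** Our bounds concern classifiers that separate the sample. They do not apply to regularized classifiers, or to heads that make the sample nonseparable.

**Training.** The lower bounds apply to trained heads. The heads that attain them are constructed directly, and we do not show that a contrastive loss finds them.

**An open case.** We do not know whether the dependence on $\gamma$ in Theorem 5.2 can be removed for the max-margin classifier.

### 6.2 Related work

**Analysis of projection heads.** The model, the family $W_\eta$ and the view of a head as a change of norm come from Gui et al. (2023). Xue et al. (2024) and Ouyang et al. (2025) explain the removal of the head through feature weighting and an information bottleneck, respectively. Paccolat et al. (2020) study the compression of irrelevant directions for kernel classifiers in fixed dimension. These works do not optimize the downstream error over heads.

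**Optimal implicit bias.** In linear regression, optimal quadratic biases were found by Wu and Xu (2020), Amari et al. (2021) and Oravkin and Rebeschini (2021). The closest analogue of Section 3 is due to Varma and Hassibi (2025), who treat separable convex potentials in regression. Celentano and Montanari (2022) bound convex penalized least squares under a width condition. The idea that convexity restricts the effective denoiser is theirs. Our results concern classification and need no separability or width condition on the norm. To our knowledge, the optimum (2) and the threshold in Theorem 4.1 are new.

**Max-margin asymptotics and interpolation.** Exact errors for a prescribed norm appear in Montanari et al. (2019), Salehi et al. (2020) and Deng et al. (2022). Lemma A.2 is a calculation of that kind, adapted to diverging singular values. Error floors for all linear interpolators appear in Muthukumar et al. (2020), Donhauser et al. (2022) and Chen and El Alaoui (2026). By Theorem 5.1(1), no bound valid for all linear separators can reach (4). The reduction to a squared hinge loss in Appendix C.1 follows Shamir (2022). Theorem 5.2 uses the PAC-Bayes margin argument (Langford and Shawe-Taylor, 2002), in the spirit of the space bound for approximate membership (Carter et al., 1978).

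## A Proofs for Section 3

### A.1 Preliminaries

We have $I_1'=I_0$, $I_2'=2I_1$, $I_1=\nu I_0+\varphi$ and $I_2=\nu I_1+I_0$. Consequently
$$\frac{I_2}{I_0}=1+\nu R=R'+R^2,\qquad 0<R'<1,\qquad(\sigma^2)'=-\frac{2R'}{\delta I_1R^2}.\tag{5}$$
For the two inequalities, note that $R'$ equals both $\operatorname{Var}(G\mid G>-\nu)$ and $1-R\varphi/\Phi$.

If $\delta\Phi(\nu)=1$, then $\nu>\nu_c$ because $\delta<\delta^*$, and also $R^2\sigma^2=I_2/I_0$. Hence
$$\delta\Phi(\nu)=1\quad\Longrightarrow\quad N(\nu,\mathbf 1)=1+R(\nu+\rho R)>1.\tag{6}$$

We use Gaussian concentration in the following form. A $Cp^{-1/2}$-Lipschitz function of a standard Gaussian vector has variance $O(1/p)$. It lies within $p^{-1/3}$ of its mean, except with probability at most $2\exp(-cp^{1/3})$.

Let $g\sim\mathcal N(0,I_p/n)$ be independent of $\mu$. Define
$$f(a,r)=\sqrt{\mathbb E(a+rG)_+^2},\qquad H_\kappa(\beta)=f\big(\kappa-\langle\mu,\beta\rangle,\|\beta\|\big)-\langle g,\beta\rangle .$$
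The function $f$ is 1-Lipschitz in each argument, and $f(a,r)=r\sqrt{I_2(a/r)}$ for $r>0$. Also put $T=\sqrt{I_2}/I_0$, so that $T^2/\delta=R^2\sigma^2$.

**Lemma A.1.** *Fix $\mu$ with $\|\mu\|\le C$, a compact set $S\subset\{\|\beta\|\le2\}$, and a continuous function $\kappa:S\to[0,C]$. Let $F$ be the event that some $\beta\in S$ has $\operatorname{mar}(\beta)\ge\kappa(\beta)$. Let $M=\min_{\beta\in S}H_{\kappa(\beta)}(\beta)$.*

1. *$\mathbb P(F)\le2\,\mathbb P(M\le p^{-1/4})+O(p^{-2})$.*
2. *If $S$ is convex and $\kappa$ is constant, then $\mathbb P(F^c)\le2\,\mathbb P(M\ge-p^{-1/4})+O(p^{-2})$.*

*Proof.* We use the convex Gaussian minimax theorem (Thrampoulidis et al., 2015). Let $\Gamma,\zeta,\tilde g$ have independent standard normal entries, let $S,S'$ be compact, and let $\ell$ be continuous. Put
$$\Psi=\min_{\beta\in S}\max_{\lambda\in S'}\big\{-\lambda^\top\Gamma\beta+\ell(\beta,\lambda)\big\},\qquad \Psi'=\min_{\beta\in S}\max_{\lambda\in S'}\big\{\|\beta\|\zeta^\top\lambda-\|\lambda\|\tilde g^\top\beta+\ell(\beta,\lambda)\big\}.$$
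The theorem states that $\mathbb P(\Psi<c)\le2\mathbb P(\Psi'\le c)$ for all $c$. If the sets are convex and $\ell$ is convex–concave, it also gives $\mathbb P(\Psi>c)\le2\mathbb P(\Psi'\ge c)$.

Let $\Gamma$ have rows $y_ih_i-\mu$. Take $S'=\{\lambda\ge0:\|\lambda\|\le1\}$, $\tilde g=\sqrt n\,g$ and $\ell=(\kappa(\beta)-\langle\mu,\beta\rangle)\mathbf1^\top\lambda$. Then $F=\{\Psi\le0\}$. Letting $c\downarrow0$ gives $\mathbb P(F)\le2\mathbb P(\Psi'\le0)$ and, in the convex case, $\mathbb P(F^c)\le2\mathbb P(\Psi'>0)$.

Except with exponentially small probability, $\max_i\zeta_i\ge\|\mu\|$. Then $s(\beta)=(\kappa(\beta)-\langle\mu,\beta\rangle)\mathbf1+\|\beta\|\zeta$ has a nonnegative entry for every $\beta$, and so
$$n^{-1/2}\Psi'=\min_{\beta\in S}\big(n^{-1/2}\|s(\beta)_+\|-\langle g,\beta\rangle\big)_+ .$$
The variable $n^{-1/2}\|(a\mathbf1+r\zeta)_+\|$ has second moment $f(a,r)^2$ and is $rn^{-1/2}$-Lipschitz in $\zeta$. It is also $C$-Lipschitz in $(a,r)$ when $\|\zeta\|\le2\sqrt n$. Concentration on a grid of mesh $1/p$ shows that it is within $p^{-1/4}$ of $f(a,r)$, uniformly over bounded $(a,r)$, except with probability $O(p^{-2})$. Both claims follow. ∎

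### A.2 Proof of Theorem 3.1

Write $\hat\kappa=\operatorname{mar}(\hat\beta)$ and $\hat q=\langle\mu,\hat\beta\rangle$. On $\mathsf{Sep}$ we have $0<\hat\kappa\le\|n^{-1}\sum_iy_ih_i\|$ and $|\hat q|\le\|\mu\|$. Both upper bounds are at most $C$ with high probability.

Suppose that the theorem fails. Divide the bounded range of $(\hat\kappa,\hat q)$ into squares of side $p^{-1/8}$. By the pigeonhole principle and compactness, along a subsequence there are fixed $\kappa\ge0$ and $q>q^*$, and positive $\epsilon_p\to0$, such that
$$E=\{\mathsf{Sep},\ |\hat\kappa-\kappa|\le\epsilon_p,\ |\hat q-q|\le\epsilon_p\}$$
has probability at least $1/p$. Put $\nu=\kappa-q$, and evaluate $I_j,R,T,\sigma$ at $\nu$. We will find a feasible point of (2) with value $q$.

**Step 1: choosing one deterministic convex set.** For an arbitrary gauge, $\psi(\hat\beta)$ need not concentrate. We therefore let $t$ be a median of $\psi(\hat\beta)$ conditional on $E$. The set $K=\{\psi\le t\}$ is deterministic, compact, convex and symmetric. Each of the following events has probability at least $1/(2p)$.

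- $E\cap\{\psi(\hat\beta)\le t\}$. On this event, $K$ contains a unit vector $\beta$ with $\operatorname{mar}(\beta)\ge(\kappa-\epsilon_p)_+$ and $|\langle\mu,\beta\rangle-q|\le\epsilon_p$.
- $E\cap\{\psi(\hat\beta)\ge t\}$. On this event, the optimality of $\hat\beta$ gives $\operatorname{mar}(\beta)\le\hat\kappa<\kappa+2\epsilon_p$ for every $\beta\in K$.

**Step 2: passing to the auxiliary problem.** We apply Lemma A.1 conditionally on $\mu$. This is allowed because $\|\mu\|\le C$ except with exponentially small probability. Let
$$M=\min\{H_\kappa(\beta):\beta\in K,\ \|\beta\|\le2\}.$$
The second event and part 2 of the lemma give $\mathbb P(M\ge-o(1))\ge1/(5p)$. Since $M$ is $Cp^{-1/2}$-Lipschitz in $(\xi,\sqrt n\,g)$, concentration raises this probability to $1-O(p^{-2})$.

Now use the first event and part 1. With probability at least $1/(6p)$, we have $\|\mu\|+\|g\|\le C$ and $M\ge-o(1)$, and there is a unit vector $\beta\in K$ with
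$$\langle\mu,\beta\rangle=q+o(1),\qquad H_\kappa(\beta)=o(1).\tag{7}$$
All the $o(1)$ terms here have deterministic bounds.

**Step 3: identifying $\beta$ as a projection.** Work on this event. Put $u=R\mu+Tg$, and let $\bar\beta=\Pi(u)$, where $\Pi$ is the Euclidean projection onto $K$. The partial derivatives of $f$ at $(\nu,1)$ are $R/T$ and $1/T$. Hence
$$\nabla H_\kappa(\beta)=(\beta-u)/T+o(1).$$
The projection inequality $\langle u-\bar\beta,\beta-\bar\beta\rangle\le0$ gives $\langle\beta-u,\bar\beta-\beta\rangle\le-\|\bar\beta-\beta\|^2$.

We have $\|\bar\beta\|\le\|u\|\le C$, and the Hessian of $H_\kappa$ is bounded on the shell $1/2\le\|\cdot\|\le2$. So, for a small constant $s>0$,
$$M\le H_\kappa\big(\beta+s(\bar\beta-\beta)\big)\le-\frac{s}{2T}\|\bar\beta-\beta\|^2+o(1).$$
Thus $\|\bar\beta-\beta\|=o(1)$. By (7),
$$\|\bar\beta\|^2=1+o(1),\qquad\langle\mu,\bar\beta\rangle=q+o(1),\qquad\langle g,\bar\beta\rangle=\sqrt{I_2}+o(1).\tag{8}$$

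The norms of $\bar\beta$, $\bar\beta\pm\mu$ and $\bar\beta\pm g$ are $Cp^{-1/2}$-Lipschitz in $(\xi,\sqrt n\,g)$ and have bounded means. By polarization, the three quantities in (8) are within $o(1)$ of their means, except with probability $O(p^{-2})$. Since (8) holds with probability at least $1/(6p)$, it also holds for the means.

**Step 4: computing the means.** Choose an orthonormal basis adapted to the blocks. The map $\Pi$ is monotone and 1-Lipschitz, so $D_j=\mathbb E\,\partial_j\Pi_j(u)$ lies in $[0,1]$. For $k\ge1$, let $d_k$ be the average of $D_j$ over block $k$.

For the block $V_0$, write $u=R\sqrt{\rho_0}\,v+u'$, where $u'$ is a centered Gaussian vector. Since $K$ is symmetric, $\Pi$ is odd and $\mathbb E\,\Pi(u')=0$. Moreover,
$$0\le\langle v,\Pi(u)-\Pi(u')\rangle\le R\sqrt{\rho_0}.$$
Hence $\mathbb E\langle v,\bar\beta\rangle=R\sqrt{\rho_0}\,d_0$ for some $d_0\in[0,1]$.

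Gaussian integration by parts now gives
$$\mathbb E\langle\mu,\bar\beta\rangle=Q(\nu,d)+o(1),\qquad\mathbb E\langle g,\bar\beta\rangle=\frac T\delta\sum_k\theta_kd_k+o(1).$$
For a coordinate $j$ in a block $k\ge1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\bar\beta_j^2\ge\frac{(\mathbb E\bar\beta_ju_j)^2}{\mathbb Eu_j^2}=D_j^2\Big(\frac{R^2\rho_k}{p_k}+\frac{T^2}n\Big).$$
Sum over $j$, apply Jensen's inequality in each block, and add $(\mathbb E\langle v,\bar\beta\rangle)^2$. This yields $\mathbb E\|\bar\beta\|^2\ge N(\nu,d)-o(1)$.

Pass to a subsequence on which $d$ converges, and compare with (8). The limit satisfies $N(\nu,d)\le1$, $\sum_k\theta_kd_k=\delta I_0$ and $Q(\nu,d)=q>q^*$. This contradicts (2). ∎

### A.3 The error of a block head

**Lemma A.2.** *Let $(\nu,d)$ be tight, and let $W=\sum_kw_kP_k$ with $w_k^{-2}\to(1-d_k)/d_k$. Let $\mu$ be deterministic with $\|P_k\mu\|^2\to\rho_k$, or let it be drawn from (1). Then $\mathsf{Sep}$ holds with high probability, and $\langle\mu,\hat\beta\rangle\to Q(\nu,d)$ in probability.*

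*Proof.* The random case follows from the deterministic one by conditioning. Here $\psi(\beta)=\|W^{-1}\beta\|\le C\|\beta\|$. Put
$$q=Q(\nu,d),\qquad\kappa=\nu+q,\qquad u=R\mu+Tg,\qquad\beta^\circ=\sum_kd_kP_ku .$$
By tightness and the law of large numbers, $\beta^\circ$ satisfies (8) in probability. Also $u-\beta^\circ=W^{-2}\beta^\circ+o_{\mathbb P}(1)$. Computing $\langle u-\beta^\circ,\beta^\circ\rangle$ in two ways shows that $\psi(\beta^\circ)\to t$, where
$$t^2=R^2\sum_k(\rho_k+\theta_k\sigma^2)\,d_k(1-d_k)=Rq+\frac{I_2}{I_0}-1=R\kappa .$$
If $t=0$, then every $d_k$ with a nonzero coefficient equals one, which contradicts (6). So $t>0$ and $\kappa>0$.

**Step 1: a lower bound on the margin.** Fix $\epsilon\in(0,1/2)$. Then
$$H_\kappa\big((1+\epsilon)\beta^\circ\big)\to(1+\epsilon)\Big(\sqrt{I_2\big(\tfrac{\kappa}{1+\epsilon}-q\big)}-\sqrt{I_2(\nu)}\Big)<0 .$$
Apply Lemma A.1(2) to the set $\{\psi\le(1+2\epsilon)t,\ \|\beta\|\le2\}$. With high probability, $\mathsf{Sep}$ holds and
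$$\operatorname{mar}(\hat\beta)\ge c\,\psi(\hat\beta),\qquad\text{where } c=\frac{\kappa}{(1+2\epsilon)t}.\tag{9}$$

**Step 2: locating the solution.** For every $a$, the Cauchy–Schwarz inequality gives
$$f(a,1)\sqrt{I_2(\nu)}\ge\mathbb E\big[(a+G)(\nu+G)_+\big]=aI_1+I_0 .$$
Therefore $TH_{\kappa'}(\beta)\ge R\kappa'+1-\langle u,\beta\rangle$ for every unit vector $\beta$ and every $\kappa'$. Moreover,
$$\langle u,\beta\rangle\le\langle\beta^\circ,\beta\rangle+t\psi(\beta)+o_{\mathbb P}(1),\qquad Rc=\frac{t}{1+2\epsilon}.$$
It follows that, uniformly on the unit sphere,
$$TH_{c\psi(\beta)}(\beta)\ge\tfrac12\|\beta-\beta^\circ\|^2-C\epsilon-o_{\mathbb P}(1).$$
Fix $\epsilon'>0$, and let $S$ be the set of unit vectors with $|\langle\mu,\beta\rangle-q|\ge\epsilon'$. For small $\epsilon$, the right side exceeds a positive constant on $S$ with high probability. Lemma A.1(1) and (9) then give $\hat\beta\notin S$ with high probability. ∎

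### A.4 Proof of Theorem 3.2

Drop the index $0$ if $\rho_0=0$. Put $x_k=Rd_k$ and $c_k=\rho_k+\theta_k\sigma^2>0$. We solve the following relaxation of (2):
$$\max_{\nu,x}\ \sum_k\rho_kx_k\quad\text{subject to}\quad N=\sum_kc_kx_k^2\le1,\quad\sum_k\theta_kx_k\ge\delta I_1,\quad x_k\le R .$$

**Step 1: existence.** For very negative $\nu$, the point $x_k\equiv\delta I_1$ is feasible and has positive value. Every feasible point has $1\ge N\ge\sigma^2(\delta I_1)^2=\delta I_2$, which bounds $\nu$ above. The objective is at most $\rho R(\nu)$, which tends to zero as $\nu\to-\infty$. Finally, $N\le1$ and $\sigma^2\ge1/\delta$ bound $x$. So a maximizer exists.

**Step 2: multipliers.** Fix a maximizer. The Fritz John conditions give nonnegative multipliers, not all zero, that satisfy complementary slackness. Call them $\alpha_1$ for the objective, and $\chi/2$, $\alpha_0\sigma^2$ and $\lambda_k$ for the constraints in order. Put $\Lambda=\sum_k\lambda_k$. By (5), stationarity in $x_k$ and in $\nu$ reads
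$$\alpha_1\rho_k+\alpha_0\sigma^2\theta_k=\chi c_kx_k+\lambda_k,\tag{10}$$
$$\alpha_0(R'+R^2)=R'\Big(R^2\Lambda+\frac{\chi}{\delta I_1}\sum_k\theta_kx_k^2\Big).\tag{11}$$

Suppose that $\chi=0$. Then $\Lambda=\alpha_1\rho+\alpha_0\sigma^2$, which is positive because the multipliers do not all vanish. So (11) gives $\alpha_0>0$. Hence the linear constraint is active and $x_k=R$ for all $k\ge1$. This means that $\delta I_0=1$, and so $R^2\sigma^2=R'+R^2$. Equation (11) becomes
$$\alpha_0(1-R')(R'+R^2)=R'R^2\alpha_1\rho .$$
Thus $\alpha_1>0$, and every $x_k$ equals $R$. This contradicts (6). We may therefore take $\chi=1$.

**Step 3: the form of the solution.** Now $N=1$. Equation (11) gives $\alpha_0>0$, so the linear constraint is active. Equation (10) gives
$$x_k=\min\Big\{R,\ \frac{\alpha_1\rho_k+\alpha_0\sigma^2\theta_k}{c_k}\Big\},$$
which is (3).

Suppose that $\alpha_1\le\alpha_0$, and put $\bar x=\min\{\alpha_0,R\}$. Then $0\le x_k\le\bar x$, so $\sum_k\theta_kx_k^2\le\bar x\,\delta I_1$. If $\lambda_k>0$, then $x_k=R$ and $\lambda_k\le c_k(\alpha_0-R)$. Hence $R^2\Lambda\le(\alpha_0-\bar x)N=\alpha_0-\bar x$. The right side of (11) is then at most $R'\alpha_0$, a contradiction. So $\alpha_1>\alpha_0$.

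Every maximizer of the relaxation is therefore a tight point of (2), and the two programs have the same maximizers. Lemma A.2 gives the claim about $W$. ∎

## B Proofs for the one-parameter family

### B.1 Proof of Theorem 4.1

**Step 1: the curve of tight points.** For $J=1$, tightness means that $d_0,d_1\in(0,1]$ and
$$d_1=\delta I_0,\qquad\rho_0R^2d_0^2+\rho_1\delta^2I_1^2+\delta I_2=1.\tag{12}$$
At $\nu=\nu_\infty$ we have $d_0=1$. We also have $d_1<1$ there. Otherwise some $\nu\le\nu_\infty$ would satisfy $\delta I_0(\nu)=1$. By (6), the increasing function that defines $\nu_\infty$ would exceed one at that $\nu$, which is impossible.

As $\nu$ increases from $\nu_\infty$, the value $d_0$ decreases strictly and $d_1$ increases strictly. This continues until $d_0=0$ or $d_1=1$, at some finite $\nu_+$. Hence the relation
$$(1+\eta)^2=\frac{d_0(1-d_1)}{d_1(1-d_0)}$$
defines a decreasing bijection from $\nu\in(\nu_\infty,\nu_+)$ to $\eta\in(-1,\infty)$. Rescaling a head does not change the classifier. So Lemma A.2 gives $\mathcal E(\eta)=\Phi(-q)$, with $q=\rho_0Rd_0+\rho_1\delta I_1$.

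**Step 2: the derivative.** Differentiating (12) gives
$$\frac{dq}{d\nu}=\rho_1\delta I_0-\frac{\rho_1\delta^2I_0I_1+\delta I_1}{Rd_0}=\frac{d_1}{d_0}\big(\rho_1(d_0-d_1)-1\big).$$
Thus $q$ increases with $\eta$ when $\rho_1(d_0-d_1)<1$, and decreases when $\rho_1(d_0-d_1)>1$. The difference $d_0-d_1$ increases strictly with $\eta$. It vanishes at $\eta=0$ and tends to $1-\delta\Phi(\nu_\infty)$ as $\eta\to\infty$. This proves parts 1 and 2.

If $\rho_1\le1$, part 1 always applies. If $\rho_1>1$, part 2 applies to every $\delta\le1-1/\rho_1$. These values are admissible because $\delta^*>2$.

**Step 3: optimality.** By Theorem 3.2, a maximizer of (2) is tight and has $d_1\le d_0$. By (6), it has $d_1<1$. It therefore lies on the curve (12), with $\nu\in[\nu_\infty,\nu_+)$. Every point of that curve is feasible in (2), so part 3 follows. ∎

### B.2 Proof of Corollary 3.3

For a known task, $\rho_1=0$. By Appendix B.1, the maximizer is $\nu=\nu_\infty$ and $d_0=1$, so $q^*=\rho R(\nu_\infty)$. Lemma A.2 applies to a fixed multiple of $W_{\eta_p}$ whenever $\eta_p\to\infty$.

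The root $\nu_\infty$ decreases strictly in $\delta$, and so does $q^*$. As $\delta\to0$, the root tends to $\nu_0$. Since $q^*=m\sqrt{1-\delta I_2(\nu_\infty)}$, a Taylor expansion gives (4).

For an unknown task, the maximizer has $d_0=d_1<1$ by (6). The head in Theorem 3.2 can then be taken to be a multiple of $I_p$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Step 1: a common program.** Let $X_i=y_i\langle v,h_i\rangle\sim\mathcal N(m,1)$. Let $\Gamma$ be the $n\times(p-1)$ standard Gaussian matrix with rows $\Gamma_i=y_iP_1h_i$. After rescaling the weights, both max-margin problems take the form
$$\min_{a,b}\ \|b\|^2+\tau_pa^2\quad\text{subject to}\quad aU_i+\langle\Gamma_i,b\rangle\ge\omega_i\quad(i\le n).$$
The data for the two heads are as follows, where $A$ and $B$ are used in Step 2.

| Head | $U_i$ | $\omega_i$ | $\tau_p$ | $A$ | $B$ |
|---|---|---|---|---|---|
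| $z_{\cos}$ | $X_i$ | $(X_i^2+\lVert\Gamma_i\rVert^2/p^2)^{1/2}$ | $p^{-2}$ | $I_2(m)$ | $I_2(-m)$ |
| $z_{\rm sat}$ | $\operatorname{sign}X_i$ | $1$ | $p^{-1/2}$ | $1-\varepsilon_B$ | $\varepsilon_B$ |

**Step 2: eliminating $b$.** For small $\delta$, with high probability the singular values of $\Gamma$ lie in $\sqrt p\,[1-2\sqrt\delta,1+2\sqrt\delta]$. If $\Gamma b\ge s$, then $\|\Gamma b\|\ge\|s_+\|$. Conversely, the least-norm solution of $\Gamma b=s_+$ satisfies $\Gamma b\ge s$. So, simultaneously for all $a$, the least feasible value of $\|b\|^2$ is
$$\delta\big(1+O(\sqrt\delta)\big)\mathcal L_n(a),\qquad\text{where }\mathcal L_n(a)=\frac1n\sum_i(\omega_i-aU_i)_+^2 .$$
For $z_{\cos}$ we have $\max_i\big|\omega_i-|X_i|\big|\to0$ in probability. In both cases, the convex functions $\mathcal L_n$ therefore converge in probability, locally uniformly, to
$$\mathcal L(a)=A(1-a)_+^2+B(1+a)_+^2 .$$
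This function has the unique minimizer $a_0=(A-B)/(A+B)>0$, with value $4AB/(A+B)$.

Comparing the optimum $(\hat a,\hat b)$ with $a=a_0$ gives $\mathcal L_n(\hat a)\le(1+O(\sqrt\delta))\mathcal L(a_0)+o_{\mathbb P}(1)$. Write $o_\delta(1)$ for a term with a deterministic bound that vanishes as $\delta\to0$. By convexity, with high probability,
$$\hat a=a_0+o_\delta(1),\qquad\frac{\|\hat b\|^2}{\delta}=\frac{4AB}{A+B}+o_\delta(1).$$

**Step 3: the test errors.** For $z_{\cos}$, the error is $\Phi\big(-m\hat a/(\hat a^2+\|\hat b\|^2)^{1/2}\big)$. Since $A+B=1+m^2$, we have $\|\hat b\|^2/\hat a^2=\delta(C_{\cos}+o_\delta(1))$. A Taylor expansion gives the formula in part 1.

For $z_{\rm sat}$, the excess error is $(1-2\varepsilon_B)\Phi(-\hat a/\|\hat b\|)$, which gives the exponent in part 2. Also $\max_i\|z_{\rm sat}(h_i)\|^2/p\to1$ in probability. So $n$ times the squared normalized margin is at least
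$$\frac{1-o_\delta(1)}{4\varepsilon_B(1-\varepsilon_B)},$$
which exceeds one for small $\delta$.

**Step 4: comparing the constants.** Now let $A=I_2(m)$ and $B=I_2(-m)$. The function $I_2$ is log-concave, being a convolution of log-concave functions. The derivative of $A-B$ in $m$ is $2\mathbb E|G+m|\ge2\sqrt{2/\pi}$, so $A-B\ge2m\sqrt{2/\pi}$.

*Case 1: $m\le2/3$.* Log-concavity gives $AB\le I_2(0)^2=1/4$. Hence
$$C_{\cos}\le\frac{\pi(1+m^2)}{8m^2}<\frac{0.57}{m^2}.$$
At $\nu_0$, (5) gives $I_2/I_0=1+\nu_0/m\ge1/m^2$. So $\nu_0\ge1/m-m\ge5/6$, and
$$C_{\rm lin}\ge\frac{\Phi(5/6)}{m^2}>\frac{0.79}{m^2}.$$

*Case 2: $m\ge2/3$.* At $m=2/3$, the bound on $A-B$ gives $(A-B)/(A+B)>5/7$, that is, $B/A<1/6$. The ratio $B/A$ decreases in $m$. Hence
$$C_{\cos}=4B\,\frac{1+B/A}{(1-B/A)^2}<6.72\,B .$$
At $\nu_0$ we have $I_2/I_1=\nu_0+m$, so $(\log I_2)'(\nu_0)=2/(\nu_0+m)$. Concavity gives $\log I_2(-m)\le\log I_2(\nu_0)-2$. Therefore $C_{\rm lin}\ge e^2B>7B$. ∎

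### C.2 Proof of Theorem 5.2

We may normalize so that $\|z(h)\|=\|b\|=1$. Put $x=\langle v,h\rangle$ and $\tilde z=\operatorname{sign}(x)\,z(h)$. Define
$$\mathcal A(b,t)=\{h:\ |x|\ge1,\ \langle b,\tilde z\rangle<-t\}.$$
Let $\mathsf P$ and $\mathsf P_n$ be the population and empirical laws of $h$. Since $\mathbb E[y\mid h]=\tanh(mx)$,
$$\mathrm{Exc}\ge\tanh(m)\,\mathsf P(\mathcal A(b,0)).\tag{13}$$

Let $c=\Phi(-1-m)$. With high probability, at least $cn/2$ training points have $y_ix_i\le-1$. If $b$ has normalized margin at least $\gamma$, each of these points has $\langle b,\tilde z_i\rangle\le-\gamma$.

**Step 1: a uniform inequality.** Fix $L\ge1$. For $b'\in\mathbb R^D$, put
$$Z(b')=L\,\mathsf P_n(\mathcal A(b',\gamma/2))-e^L\,\mathsf P(\mathcal A(b',\gamma/2)).$$
The binomial moment generating function gives $\mathbb Ee^{nZ(b')}\le1$.

Let $s^2=\gamma^2/(8L)$ and $\pi_0=\mathcal N(0,(s^2+1/D)I_D)$. By Markov's inequality, $\int e^{nZ}d\pi_0\le e^n$ with probability at least $1-e^{-n}$. On this event, apply the Donsker–Varadhan inequality to $\pi_b=\mathcal N(b,s^2I_D)$. For every unit vector $b$ it gives
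$$\int Z\,d\pi_b\le1+\frac{\mathrm{KL}(\pi_b\|\pi_0)}n=1+\frac D{2n}\log\Big(1+\frac{8L}{D\gamma^2}\Big).$$

**Step 2: removing the perturbation.** Under $\pi_b$, each one-sided deviation of $\langle b'-b,\tilde z\rangle$ by $\gamma/2$ has probability at most $e^{-L}$. So the average of $\mathsf P_n(\mathcal A(b',\gamma/2))$ is at least $c/4$. The average of $\mathsf P(\mathcal A(b',\gamma/2))$ is at most $\mathsf P(\mathcal A(b,0))+e^{-L}$. Therefore
$$e^L\,\mathsf P(\mathcal A(b,0))\ge\frac{cL}4-2-\frac D{2n}\log\Big(1+\frac{8L}{D\gamma^2}\Big).$$

**Step 3: choosing $L$.** Put $r=1+D/n$, $\ell=\log(2+1/(n\gamma^2))$ and $L=C_1r\ell$. For $a>0$, the map $t\mapsto t\log(1+a/t)$ is increasing. The logarithmic term above is thus at most
$$\frac r2\log\big(1+8C_1\ell e^\ell\big).$$
Since $\ell\ge\log2$, a large enough $C_1=C_1(m)$ makes this at most $cL/8$ and also gives $cL/8\ge3$. Then $\mathsf P(\mathcal A(b,0))\ge e^{-L}$. The theorem follows from (13) after enlarging the constant. ∎
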